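# Individual indirect effects in presence of mediators with constant cross-world correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** When several mediators share an unobserved common cause, the indirect effect through one of them depends on the joint law of potential mediators under different treatments. Jérolon et al. estimate these effects by assuming that the correlation between two potential mediators does not change with the treatments. We ask how much this assumption determines by itself. For mediators that are Gaussian in each arm, we show that it identifies an individual effect exactly when the interactions of that mediator with the others are bilinear. This excludes probit and logistic outcomes. For such outcomes we determine the joint identified set of all $K$ individual effects, up to constant factors that do not depend on $K$. It is the sum of an explicit ellipsoid and a set described by one semidefinite constraint on skew-symmetric matrices. Its radius is given by the correlation matrix of the mediators with the largest eigenvalue replaced by the second largest. For instance, the worst total error of the usual formula is of order $1/K$ for equicorrelated mediators, of order $1/\sqrt K$ when they form two blocks, and of order $1$ when they are independent in each arm.

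## 1 Introduction

Mediation analysis with several mediators seeks to attribute part of the effect of a treatment to each of them. Natural indirect effects through individual mediators were studied by Imai and Yamamoto (2013). When the mediators do not affect one another but share an unobserved cause, their joint indirect effect remains identified. The individual effects in general do not (Shpitser, 2013), because they involve one mediator under treatment together with the others under control.

Jérolon et al. (2018) proposed a method for this situation, now implemented in the R package `multimediate`. They take Gaussian mediators and assume that pairwise correlations between potential mediators do not depend on the treatments. They leave the robustness of the method to this hypothesis for future work.

Their formula for a binary outcome is valid when the same residual vector acts under both treatments, as in their structural equations. It is also valid when the hypothesis holds and all $2K$ potential mediators are jointly Gaussian. The first condition says that treatment shifts each mediator by the same amount in every individual. The second goes far beyond the normality that can be checked in each arm. It is therefore natural to ask: **what does the hypothesis on correlations determine on its own?**

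In this article we answer this question. We first characterize the outcome regressions for which the hypothesis gives identification. Our main result, Theorem 3.3, then treats the single-index regressions used for binary outcomes. It reduces an optimization over all joint laws of the potential mediators to a finite semidefinite description, losing only factors that do not depend on the number of mediators. We deduce the order of the worst error for one effect, for the sum of the effects and for the whole vector. Proofs are given in the appendices, and related work is reviewed in the discussion.

We use the following notation:

- $T\in\{0,1\}$, $Y$, $X$: treatment, outcome and pretreatment covariates
- $Z=(M^1,\dots,M^K)$, $K\ge2$: the mediators
- $W^k$: all mediators except $M^k$
- $\Sigma$: the residual correlation matrix of the mediators, with eigenvalues $\lambda_1\ge\dots\ge\lambda_K>0$
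- $|w|$: the Euclidean norm, and $|w|_\Sigma=(w^\top\Sigma w)^{1/2}$
- $\|B\|$: the operator norm of a matrix
- $\|V\|_p$: the $L^p$ norm of a random variable
- $A\preceq B$: the matrix $B-A$ is positive semidefinite
- $\Phi$: the standard normal distribution function.

## 2 Brief review of mediation with uncausally related mediators

All statements are conditional on a fixed value of $X$, which we omit. We assume consistency and positivity. The indirect effect through $M^k$ is
$$\delta^k(t)=\mathbb E\,Y(t,M^k(1),W^k(t))-\mathbb E\,Y(t,M^k(0),W^k(t)).$$
The Sequential Ignorability for Multiple Mediators Assumption (SIMMA) of Jérolon et al. requires, for all $k,t,t',t'',z$,
$$\{Y(t,z),M^k(t'),W^k(t'')\}\perp\!\!\!\perp T,\qquad Y(t,z)\perp\!\!\!\perp (M^k(t'),W^k(t''))\mid T .$$
Let $\mu_t(z)=\mathbb E[Y\mid T=t,Z=z]$.

**Theorem 2.1** (Jérolon et al., 2018, Theorem 3.1). *Under SIMMA,*
$$\delta^k(t)=\mathbb E\,\mu_t(M^k(1),W^k(t))-\mathbb E\,\mu_t(M^k(0),W^k(t)).$$

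We study $\delta^k=\delta^k(0)$. Results for $\delta^k(1)$ follow by exchanging the treatment labels. After standardizing the mediators, the observed model is
$$Z\mid T=t\ \sim\ \mathcal N(\alpha+\beta t,\Sigma).\tag{2.1}$$
Under SIMMA, the residuals
$$\varepsilon=Z(0)-\alpha,\qquad \varepsilon'=Z(1)-\alpha-\beta$$
both have law $\mathcal N(0,\Sigma)$. Their difference $\Delta=\varepsilon'-\varepsilon$ is the centered vector of individual treatment effects on the mediators.

Probit and logistic regressions have the form
$$\mu_0(\alpha+y)=F(\gamma^\top y),\qquad |\gamma|_\Sigma=1,\tag{2.2}$$
where the intercept and the scale of the index are absorbed in $F$.

**Corollary 2.2** (Jérolon et al., 2018, Corollary 3.3, restated). *Under SIMMA, (2.1) and (2.2), if $\varepsilon'=\varepsilon$, then $\delta^k$ equals*
$$\delta^k_*=\mathbb E\,F(\gamma^\top\varepsilon+\gamma_k\beta_k)-\mathbb E\,F(\gamma^\top\varepsilon).$$

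## 3 Effects compatible with constant correlations

### 3.1 Assumptions

We assume SIMMA and (2.1) throughout. The hypothesis under study is the Constant Correlation Assumption (CCA):
$$\operatorname{cor}(M^i(t),M^j(t'))=\Sigma_{ij}\qquad\text{for all } i\ne j\text{ and all }t,t'.$$
The condition displayed by Jérolon et al. also allows $i=j$, which forces $\varepsilon'=\varepsilon$. We impose it on distinct mediators, so that treatment effects may vary between individuals. Corollary 3.6 covers the passage between the two readings.

Put $d_j=1-\operatorname{cor}(M^j(0),M^j(1))$ and $D=\operatorname{diag}(d_j)$. CCA says that $\mathbb E[\varepsilon'\varepsilon^\top]=\Sigma-D$. Since $\operatorname{Cov}(\varepsilon+\varepsilon')=4\Sigma-2D$, it implies
$$0\preceq D\preceq2\Sigma,\qquad \operatorname{Cov}(\Delta)=2D\preceq4I.\tag{3.1}$$
This is the covariance structure of knockoff variables (Barber and Candès, 2015; Candès et al., 2018). In that language, CCA says that $\varepsilon'$ is a second-order knockoff of $\varepsilon$.

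**Remark.** Every coupling of two $\mathcal N(0,\Sigma)$ vectors arises in a causal model that satisfies SIMMA and reproduces the observed law. Take $(\varepsilon,\varepsilon')$ as the unobserved common cause and draw $T$ independently. Define $Y(t,z)$ by evaluating the quantile function of $Y\mid T=t,Z=z$ at a further independent uniform variable. In this model no mediator affects another. By Theorem 2.1, it is therefore enough to study couplings.

### 3.2 Identifiability

Our first result does not assume (2.2).

**Theorem 3.1.** *Let $\mu_0$ be of class $C^2$ and of polynomial growth. Write its argument as $(m,w)$, where $m$ is the value of $M^k$. Then CCA identifies $\delta^k$ if and only if*
$$\mu_0(m,w)=f(m)+g(w)+m\,q^\top w$$
*for some functions $f,g$ and some vector $q$.*

Linear models, with or without products of two mediators, are thus identified. Probit and logistic models are not, as soon as $M^k$ and one other mediator have nonzero coefficients.

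**Example.** Let $K=2$, $\alpha=\beta=0$, $\Sigma=I$ and $\mu_0(z)=\Phi(n(z_1+z_2))$, so that $\delta^1_*=0$. Take $\varepsilon_1,\varepsilon_2,\varepsilon_2'$ independent standard normal, put $V=\Phi(\varepsilon_2)$, and let
$$\varepsilon_1'=\pm\Phi^{-1}(|2V-1|).$$
This variable is standard normal and is an even function of $\varepsilon_2$, so CCA holds. The event $\varepsilon_1'+\varepsilon_2>0$ is $V>2/3$ for the upper sign and $V>1/3$ for the lower sign. Hence $\delta^1\to\mp1/6$ as $n\to\infty$.

### 3.3 Binary outcome

We now assume (2.2), with all $\gamma_k\neq0$, and the following regularity condition.

**(R)** We have $\Sigma\succeq\lambda I$ for some $\lambda>0$, and $|\beta_k|\le b$ for all $k$. The function $F$ is of class $C^4$, is not affine, and has derivatives of orders one to four bounded by $L$.

The conditions on $F$ hold for the probit and logistic links. The letters $c$ and $C$ denote positive constants that depend only on $\lambda$, $b$ and $F$. They do not depend on $K$, nor otherwise on $\Sigma$, $\beta$ or $\gamma$. We write $x\asymp y$ for $cy\le x\le Cy$.

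We measure the error of the formula in Corollary 2.2 by
$$e_k=(\delta^k-\delta^k_*)/\gamma_k .$$
Let $\mathcal I\subset\mathbb R^K$ be the set of vectors $e$ produced by couplings that satisfy CCA. This is the joint identified set of the individual effects, centered and rescaled. It contains $0$. It is convex, because CCA is preserved by mixing couplings and $e$ is affine in the coupling.

We begin with a bound on one coordinate.

**Proposition 3.2.** *For every coupling,*
$$|\delta^k-\delta^k_*|\le \sup|F''|\;|\gamma_k|\;\Big\|\sum_{j\ne k}\gamma_j\Delta_j\Big\|_2 .$$
*Under CCA the last factor equals $(2\sum_{j\ne k}\gamma_j^2d_j)^{1/2}$. Normality is not needed: it suffices that $\varepsilon$ and $\varepsilon'$ have the same law, with zero means and unit variances.*

The errors on different mediators constrain each other. To describe how, put $r_k=(\sum_{j\ne k}\gamma_j^2)^{1/2}$ and define two symmetric convex sets:
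$$\mathcal E=\Big\{u:\ \sum_k u_k^2/r_k^2\le1\Big\},\qquad 
\mathcal R=\big\{J\gamma:\ J^\top=-J,\ J^\top J\preceq\Sigma\big\}.$$

**Theorem 3.3.** *Under (R),*
$$c\,(\mathcal R+\mathcal E)\ \subseteq\ \mathcal I\ \subseteq\ C\,(\mathcal R+\mathcal E).$$
*The second inclusion remains true if CCA is replaced by $\operatorname{Cov}(\Delta)\preceq aI$, with $C$ depending only on $\lambda,b,L$ and $a$.*

The constraint on $J$ is the linear matrix inequality $\begin{pmatrix}I&J\\J^\top&\Sigma\end{pmatrix}\succeq0$. The worst error of any linear combination of individual effects is therefore given, up to constants, by a semidefinite program.

The set $\mathcal R$ has a simple interpretation. The matrices $J\Sigma^{-1}$ with $J$ skew-symmetric generate the rotations that preserve $\mathcal N(0,\Sigma)$. CCA forbids a net rotation between $\varepsilon$ and $\varepsilon'$. It allows a rotation in one direction for part of the population and in the opposite direction for the rest. A nonlinear link weights the two parts differently, so their contributions do not cancel. The theorem says that, up to constants, every other departure from joint normality adds only the ellipsoid $\mathcal E$.

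### 3.4 Size of the errors

Let $v$ be a unit eigenvector of $\Sigma$ for $\lambda_1$. Write
$$\Sigma^\flat=\Sigma-(\lambda_1-\lambda_2)vv^\top$$
for the matrix obtained by lowering the first eigenvalue to the second.

**Corollary 3.4.** *Under (R), with suprema taken over all couplings satisfying CCA:*

1. $\sup|\delta^k-\delta^k_*|\asymp|\gamma_k|r_k$.
2. $\sup\big|\sum_k(\delta^k-\delta^k_*)\big|\asymp\big(\sum_k\gamma_k^2r_k^2\big)^{1/2}$.
3. $\sup|e|\asymp(\gamma^\top\Sigma^\flat\gamma)^{1/2}$.
4. *If $F'>0$, the sign of $\delta^k$ is identified when $|\beta_k|\ge Cr_k$, and is not identified when $|\beta_k|\le cr_k$.*

The second eigenvalue appears in item 3 because a rotation needs a plane. One dominant direction of variation among the mediators cannot support a large rotation.

**Corollary 3.5.** *Assume (R) and $\lambda_1\le\Lambda$. The set of errors obtained without CCA is contained in $C_\Lambda\mathcal I$, where $C_\Lambda$ depends only on $\Lambda,\lambda,b$ and $F$.*

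Thus, under (R), CCA can gain more than a constant factor only if $\Sigma$ has a large eigenvalue. The next result shows that the model with a common residual is sensitive to small amounts of heterogeneity.

**Corollary 3.6.** *Assume (R) and let $0<d\le\lambda$. Over couplings that satisfy CCA and $\operatorname{cor}(M^j(0),M^j(1))\ge1-d$ for all $j$,*
$$\sup|\delta^k-\delta^k_*|\asymp\sqrt d\,|\gamma_k|r_k .$$

A sensitivity analysis that varied $d$ within jointly Gaussian models satisfying CCA would report no error at all.

### 3.5 Sensitivity algorithm

Proposition 3.2 and (3.1) give an interval with explicit constants.

**Algorithm.**

1. Fit the mediator and outcome models and compute $\delta^k_*$.
2. Choose a bound $d\in(0,2]$ on the $d_j$. The value $d=2$ imposes no restriction.
3. Compute $q_k=\max\{\sum_{j\ne k}\gamma_j^2d_j:\ 0\le d_j\le d,\ \operatorname{diag}(d_j)\preceq2\Sigma\}$.
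4. Report $\delta^k_*\pm\sup|F''|\,|\gamma_k|\sqrt{2q_k}$.

At the population values of the parameters, this interval contains $\delta^k$. By Corollaries 3.4 and 3.6, its length is optimal up to a constant factor. Step 3 is a weighted form of the program that defines the greatest lower bound to reliability in psychometrics (Bentler and Woodward, 1980).

Violations of CCA can also be allowed. Suppose that each cross-world correlation between distinct mediators differs from $\Sigma_{ij}$ by at most $\rho_0$. Then $|\operatorname{Cov}(\Delta_i,\Delta_j)|\le2\rho_0$ for $i\neq j$, and the interval remains valid with $q_k$ replaced by $dr_k^2+\rho_0(\sum_{j\ne k}|\gamma_j|)^2$.

## 4 Application to many mediators

Fix $F$, $b$ and $\rho\in(0,1)$. Let $K$ be even, and let the $\gamma_k$ be equal and positive. We compare three observed correlation structures: independence, a common correlation $\rho$, and two independent blocks of equal size with correlation $\rho$ inside each. The table gives the exact orders of the worst errors under CCA.

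| Correlation structure | $\lvert e_k\rvert$ | $\lvert e\rvert$ | $\sum_k\lvert\delta^k-\delta^k_*\rvert$ |
|---|---|---|---|
| Independent | $1$ | $1$ | $1$ |
| One block | $K^{-1/2}$ | $K^{-1/2}$ | $K^{-1}$ |
| Two blocks | $K^{-1/2}$ | $1$ | $K^{-1/2}$ |

Without CCA, the worst total error does not tend to zero in any of the three cases. These claims are proved in Appendix D.

Correlation between the mediators, which is the original obstacle to identification, is thus what makes CCA informative. The last two rows cannot be distinguished by examining one mediator at a time. With one block, only a bounded number of mediators can simultaneously have errors of the worst order. With two blocks, all of them can.

## 5 Discussion

Constant cross-world correlations do not identify individual indirect effects on a probit or logistic outcome. They do confine these effects to a set whose size and shape we have determined up to constants. For many correlated mediators with small coefficients, this justifies the formula of Jérolon et al. approximately, without joint normality or constant treatment effects.

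Several authors obtain identification from other cross-world restrictions. Taguri et al. (2018) assume conditional independence of the potential mediators. Wang et al. (2013) use a joint normal model, and Kim et al. (2019) link all potential mediators by a Gaussian copula. Xia and Chan (2022) use an assumption of effect homogeneity. Cross-world correlations also serve as sensitivity parameters in Daniel et al. (2015) and, for individual treatment effects, in Bodik et al. (2025).

Bounds without such restrictions were obtained in discrete settings by Miles et al. (2017) and Gabriel et al. (2023). The closest recent work is that of Levis and Bonvini (2026). They express sharp bounds on a path-specific effect with a recanting witness as an optimal transport problem and develop estimators for it. Our problem is also one of optimal transport, with additional covariance constraints and $K$ costs considered jointly. We are not aware of an earlier description of this joint set, or of matching upper and lower bounds that are uniform in the number of mediators.

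The tools in our proofs are classical. The use of skew-symmetric matrices to preserve a Gaussian law is familiar from nonreversible diffusions (Hwang et al., 1993). Appendix B adapts the homotopy formula of the Poincaré lemma and uses the variance identity for the Gaussian divergence.

Our results have limits. The constants in Theorem 3.3 are not sharp, so it does not give exact endpoints, and they deteriorate as $\Sigma$ approaches singularity. The theorem requires a single-index outcome and Gaussian mediators with the same covariance in both arms. We have not addressed sampling uncertainty.

## Appendix A. Proofs of Theorem 3.1 and Proposition 3.2

### A.1 Theorem 3.1

Write $M=M^k$ and $W=W^k$. If $\mu_0$ has the stated form, then $\mathbb E\mu_0(M(1),W(0))$ depends only on the laws of $M(1)$ and $W(0)$ and on their covariances. These are identified.

Conversely, consider the Gaussian coupling with $D=\lambda_KI$. Under it, $(M(1),W(0),M(0),W(1))$ has a continuous positive density $p$. Let $\phi$ be smooth and compactly supported on $\mathbb R^K$ with $\int\phi=0$. Let $\chi$ be a smooth compactly supported probability density on $\mathbb R^K$. For small $|\theta|$,
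$$p(m,w,m',w')+\theta\,\partial_m\partial_{w_j}\phi(m,w)\,\chi(m',w')$$
is a density.

The perturbation integrates to zero in $m$, and also in $w$. It therefore preserves the laws of $(W(0),M(0),W(1))$ and of $(M(1),M(0),W(1))$. These laws cover both arms and every pair in CCA except $(M(1),W_i(0))$. The product moment of that pair changes by $\theta\,1_{\{i=j\}}\int\phi=0$. Hence CCA is preserved.

The effect $\delta^k$ changes by $\theta\int\phi\,\partial_m\partial_{w_j}\mu_0$. If $\delta^k$ is identified, this vanishes for every $\phi$ with zero integral. So each $\partial_m\partial_{w_j}\mu_0$ is constant, which gives the stated form. ∎

### A.2 Proposition 3.2

Here and below, $\nu_k=\gamma_k\beta_k$. Let $R=\sum_{j\ne k}\gamma_j\varepsilon_j$, $R'=\sum_{j\ne k}\gamma_j\varepsilon_j'$ and
$$\psi(m,r)=F(\nu_k+\gamma_km+r)-F(\nu_k+r).$$
Since $\varepsilon$ and $\varepsilon'$ have the same law, and hence so do $R$ and $R'$,
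$$\delta^k-\delta^k_*=\mathbb EF(\nu_k+\gamma_k\varepsilon_k'+R)-\mathbb EF(\nu_k+\gamma_k\varepsilon_k'+R')=\mathbb E[\psi(\varepsilon_k',R)-\psi(\varepsilon_k',R')].$$
Now use $|\partial_r\psi(m,r)|\le\sup|F''|\,|\gamma_km|$ and the Cauchy–Schwarz inequality. The expression under CCA follows from (3.1). ∎

## Appendix B. Proof of Theorem 3.3: upper inclusion

Let $\operatorname{Cov}(\Delta)\preceq aI$. By (3.1), CCA gives this with $a=4$. In this appendix constants depend only on $\lambda,b,L,a$.

We record a fact that is also used later. If $J^\top=-J$ and $J^\top J\preceq\Sigma$, then $J_{kk}=0$ and $\sum_jJ_{kj}^2\le\Sigma_{kk}=1$. Hence
$$|(J\gamma)_k|\le r_k.\tag{B.1}$$

### B.1 Preliminaries

Let $\tau$ be uniform on $[0,1]$ and independent of $(\varepsilon,\varepsilon')$, and put $\bar\varepsilon=\varepsilon+\tau\Delta$. For every $C^1$ function $f$ whose gradient has polynomial growth,
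$$\mathbb E[\nabla f(\bar\varepsilon)^\top\Delta]=\mathbb Ef(\varepsilon')-\mathbb Ef(\varepsilon)=0.\tag{B.2}$$
Since $\bar\varepsilon$ is a convex combination of $\varepsilon$ and $\varepsilon'$, for all $w$ we have
$$\|w^\top\bar\varepsilon\|_2\le|w|_\Sigma,\qquad\|w^\top\bar\varepsilon\|_4\le3^{1/4}|w|_\Sigma.$$
We also have $\|w^\top\Delta\|_2\le\sqrt a\,|w|$, and so $|\mathbb E[V\Delta]|\le\sqrt a\,\|V\|_2$ for any scalar random variable $V$. We use these four bounds without further mention.

For $s\ge0$ define $P_s=\exp(-s\Sigma^{-1})$ and $Q_s=\Sigma^{-1}P_s=-\,dP_s/ds$. Diagonalizing $\Sigma$ gives the following identities, with all integrals over $(0,\infty)$:
$$\int|P_sw|^2ds=\tfrac12|w|_\Sigma^2,\qquad\int|Q_sw|_\Sigma^2\,ds=\tfrac12|w|^2,\tag{B.3}$$
$$\int\frac{|(I-P_s)w|_\Sigma^2}{s^2}\,ds=2\log2\;|w|^2,\qquad\int s^2|Q_sw|^2ds=\int s\,|Q_sw|_\Sigma^2\,ds=\tfrac14|w|_\Sigma^2.\tag{B.4}$$
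Using $|\gamma|_\Sigma=1$ and $\Sigma\succeq\lambda I$, it also gives
$$|P_s\gamma|\le s^{-1/2},\qquad|Q_sw|\le\frac{|w|_\Sigma}{\max(\lambda,s)^{3/2}},\qquad|Q_sw|_\Sigma\le\frac{|w|_\Sigma}{\max(\lambda,s)}.\tag{B.5}$$

### B.2 A skew-symmetric representation

Define
$$A=\int_0^\infty\mathbb E\big[F''(\gamma^\top P_s\bar\varepsilon)\,(P_s\Delta)(Q_s\bar\varepsilon)^\top\big]ds,\qquad J=A-A^\top.$$
The integral converges absolutely because $P_s$ decays exponentially. We claim that
$$J\gamma=\mathbb E[F'(\gamma^\top\bar\varepsilon)\Delta].\tag{B.6}$$

Let $G(s)=\mathbb E[F'(\gamma^\top P_s\bar\varepsilon)P_s\Delta]$, which tends to $0$ as $s\to\infty$. With $F'$ and $F''$ evaluated at $\gamma^\top P_s\bar\varepsilon$,
$$-G'(s)=\mathbb E[F''\cdot(\gamma^\top Q_s\bar\varepsilon)P_s\Delta]+\mathbb E[F'\cdot Q_s\Delta].$$
Apply (B.2) to each coordinate of $y\mapsto F'(\gamma^\top P_sy)Q_sy$. This shows that the second term equals $-\mathbb E[F''\cdot(\gamma^\top P_s\Delta)Q_s\bar\varepsilon]$. Integrating in $s$ gives $G(0)=A\gamma-A^\top\gamma$, which is (B.6).

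### B.3 The bound $J^\top J\preceq C\Sigma$

It suffices to show that $|w^\top Au|$ and $|u^\top Aw|$ are both at most $C|u||w|_\Sigma$ for all $u,w$. The first bound follows from (B.3):
$$|w^\top Au|\le L\sqrt a\int|P_sw|\,|Q_su|_\Sigma\,ds\le\tfrac12L\sqrt a\,|w|_\Sigma|u|.$$

For the second, put
$$h_s(y)=F''(\gamma^\top P_sy)\,w^\top Q_sy,\qquad h=\int_0^\infty h_s\,ds,\qquad u_s=(I-P_s)u.$$
Then
$$u^\top Aw=\mathbb E[h(\bar\varepsilon)\,u^\top\Delta]-\int_0^\infty\mathbb E[h_s(\bar\varepsilon)\,u_s^\top\Delta]\,ds.\tag{B.7}$$

*The integral in (B.7).* Applying (B.2) to $y\mapsto h_s(y)\,u_s^\top y$ gives
$$\mathbb E[h_s(\bar\varepsilon)u_s^\top\Delta]=-\mathbb E\Big[(u_s^\top\bar\varepsilon)\big\{F''\cdot w^\top Q_s\Delta+F'''\cdot(w^\top Q_s\bar\varepsilon)(\gamma^\top P_s\Delta)\big\}\Big].$$
Use Hölder's inequality with exponents $(2,2)$ for the first term and $(4,4,2)$ for the second. With $|P_s\gamma|\le s^{-1/2}$, the absolute value is at most
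$$C\,\frac{|u_s|_\Sigma}{s}\,\big(s|Q_sw|+s^{1/2}|Q_sw|_\Sigma\big).$$
By the Cauchy–Schwarz inequality and (B.4), its integral is at most $C|u||w|_\Sigma$.

*The first term in (B.7).* We must show that $\|h(\bar\varepsilon)\|_2\le C|w|_\Sigma$. We first treat the Gaussian vector $\varepsilon$.

Let $\xi$, $\tilde w$ and $\tilde\gamma$ be the coordinates of $\Sigma^{-1/2}\varepsilon$, $\Sigma^{1/2}w$ and $\Sigma^{1/2}\gamma$ in an orthonormal eigenbasis of $\Sigma$. Thus $\xi$ is standard Gaussian, $|\tilde w|=|w|_\Sigma$ and $|\tilde\gamma|=1$. We have $h(\varepsilon)=\xi^\top V(\xi)$, where
$$V_i(\xi)=\tilde w_i\int_0^\infty F''\Big(\sum_j\tilde\gamma_j\exp(-s/\lambda_j)\,\xi_j\Big)\,\frac{\exp(-s/\lambda_i)}{\lambda_i}\,ds.$$
The last factor is a probability density in $s$. Hence $|V_i|\le L|\tilde w_i|$ and $|\partial_jV_i|\le L|\tilde w_i||\tilde\gamma_j|$. In particular, $|\operatorname{div}V|\le L|w|_\Sigma$.

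For a bounded $C^1$ vector field with bounded derivatives, Gaussian integration by parts gives (Nualart, 2006, Section 1.3)
$$\mathbb E(\xi^\top V-\operatorname{div}V)^2=\mathbb E|V|^2+\sum_{i,j}\mathbb E[\partial_iV_j\,\partial_jV_i].$$
The right side is at most $2L^2|w|_\Sigma^2$. Therefore $\|h(\varepsilon)\|_2\le(1+\sqrt2)L|w|_\Sigma$.

To pass to $\bar\varepsilon$, write
$$h_s(\bar\varepsilon)-h_s(\varepsilon)=F''(\gamma^\top P_s\bar\varepsilon)\,\tau\,w^\top Q_s\Delta+\big[F''(\gamma^\top P_s\bar\varepsilon)-F''(\gamma^\top P_s\varepsilon)\big]w^\top Q_s\varepsilon.$$
We have $|F''(x)-F''(y)|\le L\min(2,|x-y|)\le L\sqrt{2|x-y|}$. So the $L^4$ norm of the bracket is at most $C\|\gamma^\top P_s\Delta\|_2^{1/2}\le Cs^{-1/4}$. By (B.5),
$$\|h_s(\bar\varepsilon)-h_s(\varepsilon)\|_2\le C\Big(\max(\lambda,s)^{-3/2}+s^{-1/4}\max(\lambda,s)^{-1}\Big)|w|_\Sigma.$$
This is integrable on $(0,\infty)$, so $\|h(\bar\varepsilon)\|_2\le C|w|_\Sigma$. We conclude that $J^\top J\preceq C\Sigma$, and hence $J\gamma\in C\mathcal R$.

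### B.4 The remainder

Let $S=\gamma^\top\varepsilon$. By Theorem 2.1,
$$e_k=\gamma_k^{-1}\mathbb E[F(S+\nu_k+\gamma_k\Delta_k)-F(S+\nu_k)]=\mathbb E[\Delta_kF'(S+\nu_k+\tau\gamma_k\Delta_k)].$$
Hence $|e_k-\mathbb E[F'(S)\Delta_k]|\le L(b\sqrt a+a)|\gamma_k|$. By (B.6),
$$\big|J\gamma-\mathbb E[F'(S)\Delta]\big|\le\sqrt a\,L\,\|\gamma^\top\Delta\|_2\le aL|\gamma|.$$
So $u=e-J\gamma$ satisfies $|u|\le C|\gamma|$. Proposition 3.2 and (B.1) also give $|u_k|\le Cr_k$ for each $k$.

All indices but at most one satisfy $r_k^2\ge|\gamma|^2/2$. Using the bound on $|u|$ for these indices and the bound on $|u_k|$ for the remaining one, we obtain $\sum_ku_k^2/r_k^2\le C$. Thus $e\in C(\mathcal R+\mathcal E)$. ∎

## Appendix C. Proof of Theorem 3.3: lower inclusion

### C.1 A family of couplings

Let $0\le d\le\lambda$, let $U\sim\mathcal N(0,\Sigma/2)$, and let $B=B(U)$ be a matrix depending on $U$. Given $U$, we draw $(\eta,\eta')$ jointly Gaussian and centered, with
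$$\operatorname{Cov}(\eta\mid U)=\operatorname{Cov}(\eta'\mid U)=\tfrac12\Sigma,\qquad\mathbb E[\eta'\eta^\top\mid U]=\tfrac12(\Sigma-dI)+B.$$
This is possible if the implied variance of $(q+p)^\top\eta'+(q-p)^\top\eta$ is nonnegative for all vectors $p,q$. That variance is
$$2|q|_\Sigma^2-d|q|^2+d|p|^2+2(q+p)^\top B(q-p).$$
Its first three terms sum to at least $|q|_\Sigma^2+d|p|^2$. It is therefore nonnegative in each of the following cases.

- **(i)** $\|B\|\le d/2$. The last term is then at most $d(|p|^2+|q|^2)$ in absolute value.
- **(ii)** $B^\top=-B$ and $B^\top B\preceq d\,\Sigma/4$. The last term is then $4p^\top Bq$, which is at most $2\sqrt d\,|p||q|_\Sigma$ in absolute value.

Set $\varepsilon=U+\eta$ and $\varepsilon'=U+\eta'$. Both have law $\mathcal N(0,\Sigma)$. If $\mathbb EB=0$, then CCA holds with $D=(d/2)I$.

Put $\zeta_k=\sum_{j\ne k}B_{kj}\gamma_j$. Given $U$, the variable $\gamma_k\eta_k'+\sum_{j\ne k}\gamma_j\eta_j$ is centered Gaussian with variance $\frac12+2\gamma_k\zeta_k$. The value $\delta_*^k$ corresponds to $\zeta_k=0$.

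Let $N$ be standard normal. The first two derivatives of $\sigma\mapsto\mathbb EF(y+\sqrt\sigma N)$ are $\frac12\mathbb EF''(y+\sqrt\sigma N)$ and $\frac14\mathbb EF^{(4)}(y+\sqrt\sigma N)$. With $f(y)=\mathbb EF''(y+N/\sqrt2)$, Taylor's formula at $\sigma=1/2$ gives
$$\big|e_k-\mathbb E[\zeta_k\,f(\gamma^\top U+\nu_k)]\big|\le\tfrac L2|\gamma_k|\,\mathbb E\zeta_k^2.\tag{C.1}$$

The function $f$ is bounded by $L$ and is $L$-Lipschitz. It is not constant. Otherwise $F''$ would be constant by injectivity of Gaussian convolution, hence zero because $F'$ is bounded, and $F$ would be affine.

Define
$$\omega_\nu=\frac{f(\gamma^\top U+\nu)-\mathbb Ef(\gamma^\top U+\nu)}{2L},\qquad\kappa(\nu)=\mathbb E[\omega_\nu f(\gamma^\top U+\nu)]=\frac{\operatorname{Var}f(\gamma^\top U+\nu)}{2L}.$$
Then $\mathbb E\omega_\nu=0$ and $|\omega_\nu|\le1$. Since $\gamma^\top U\sim\mathcal N(0,1/2)$, the function $\kappa$ is continuous, positive and independent of $K$, $\Sigma$ and $\gamma$. We have $|\gamma|\le\lambda^{-1/2}$, so $|\nu_k|\le b/\sqrt\lambda$. Let $\kappa_0>0$ be the minimum of $\kappa$ on $[-b/\sqrt\lambda,b/\sqrt\lambda]$.

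### C.2 The ellipsoid

Take $d=\lambda$ and a vector $\theta$ with $|\theta|\le\theta_0:=\min(\lambda/2,\,2\lambda\kappa_0/L)$. Put $B_{kk}=0$ and
$$B_{kj}=\theta_k\,\omega_{\nu_k}\gamma_j/r_k\qquad(j\ne k).$$
The Frobenius norm of $B$ is at most $|\theta|$, so (i) holds. Also $\mathbb EB=0$ and $\zeta_k=\theta_kr_k\omega_{\nu_k}$.

It follows that $e_k=r_kg_k(\theta_k)$ for a continuous function $g_k$ of $\theta_k$ alone. By (C.1) and $|\gamma_k|r_k\le|\gamma|^2/2\le1/(2\lambda)$,
$$|g_k(x)-\kappa(\nu_k)x|\le\frac{Lx^2}{4\lambda},\qquad\text{so}\qquad \frac{g_k(x)}x\ge\frac{\kappa_0}2\quad\text{for }0<|x|\le\theta_0.\tag{C.2}$$

Let $|z|\le c_1:=\kappa_0\theta_0/2$. By the intermediate value theorem we can solve $g_k(\theta_k)=z_k$ with $|\theta_k|\le2|z_k|/\kappa_0$, for every $k$. The resulting vector satisfies $|\theta|\le\theta_0$. Hence $c_1\mathcal E\subseteq\mathcal I$.

### C.3 The rotations

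Let $J^\top=-J$ and $J^\top J\preceq\Sigma$. Take $d=\lambda$ and $B=\frac12\sqrt\lambda\,\omega_0J$. This matrix is centered and satisfies (ii). By (C.1), (B.1) and the Lipschitz bound on $f$,
$$e=c_2J\gamma+u,\qquad c_2=\tfrac12\sqrt\lambda\,\kappa(0),\qquad|u_k|\le C|\gamma_k|(r_k+r_k^2).$$
Since $r_k\le|\gamma|\le\lambda^{-1/2}$, we get $u\in C_1\mathcal E$ for a constant $C_1$. Section C.2 then shows that $-(c_1/C_1)u\in\mathcal I$. By convexity,
$$\frac{c_1}{c_1+C_1}\,e+\frac{C_1}{c_1+C_1}\Big(-\frac{c_1}{C_1}u\Big)=\frac{c_1c_2}{c_1+C_1}J\gamma\in\mathcal I.$$
So $\mathcal I$ contains constant multiples of both $\mathcal R$ and $\mathcal E$. Using convexity once more, it contains $c(\mathcal R+\mathcal E)$. ∎

## Appendix D. Proofs of the remaining results

### D.1 Corollary 3.4

By Theorem 3.3, it suffices to compute the suprema over $\mathcal R+\mathcal E$. Item 1 follows from (B.1) and the definition of $\mathcal E$. Item 2 follows from $\gamma^\top J\gamma=0$ and $\max_{u\in\mathcal E}\gamma^\top u=(\sum_k\gamma_k^2r_k^2)^{1/2}$.

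For item 3, write $\gamma=xv+\gamma_\perp$ with $\gamma_\perp\perp v$, so that
$$\gamma^\top\Sigma^\flat\gamma=\lambda_2x^2+|\gamma_\perp|_\Sigma^2.$$
The radius of $\mathcal E$ is at most $|\gamma|\le(\gamma^\top\Sigma^\flat\gamma/\lambda)^{1/2}$. The nonzero singular values of a real skew-symmetric matrix occur in pairs, so $J^\top J\preceq\Sigma$ implies $\|J\|^2\le\lambda_2$. Hence $|J\gamma|\le\sqrt{\lambda_2}\,|x|+|\gamma_\perp|_\Sigma$, which gives the upper bound.

For the lower bound, take $p\perp v$ with $p^\top\Sigma^{-1}p=1$, and put
$$J=vp^\top-pv^\top.\tag{D.1}$$
We have $pp^\top\preceq\Sigma-\lambda_1vv^\top$ and $|p|^2\le\lambda_2\le\lambda_1$. Therefore $J^\top J=pp^\top+|p|^2vv^\top\preceq\Sigma$. Moreover,
$$|J\gamma|^2=(p^\top\gamma)^2+x^2|p|^2.$$
Choosing $p$ along a second eigenvector gives $|J\gamma|^2\ge\lambda_2x^2$. If $\gamma_\perp\ne0$, choosing $p=\Sigma\gamma_\perp/|\gamma_\perp|_\Sigma$ gives $|J\gamma|^2\ge|\gamma_\perp|_\Sigma^2$. One of these two values is at least $\frac12\gamma^\top\Sigma^\flat\gamma$.

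For item 4, we have
$$\delta^k/\gamma_k=\beta_k\int_0^1\mathbb EF'(N+s\nu_k)\,ds+e_k.$$
The integral lies between two positive constants, since $F'>0$ and $|\nu_k|\le b/\sqrt\lambda$. The range of $e_k$ contains $[-cr_k,cr_k]$ and is contained in $[-Cr_k,Cr_k]$. The claim follows. ∎

### D.2 Corollaries 3.5 and 3.6

Every coupling satisfies $\operatorname{Cov}(\Delta)\preceq4\Sigma\preceq4\Lambda I$. Corollary 3.5 thus follows from the two inclusions of Theorem 3.3.

The upper bound in Corollary 3.6 follows from Proposition 3.2. For the lower bound, use Section C.1 with the given $d$. Let $B$ be the skew-symmetric matrix with
$$B_{kj}=-B_{jk}=x\,\omega_{\nu_k}\gamma_j/r_k\quad(j\ne k),\qquad x=\min\big(\theta_0,\sqrt{d\lambda}/2\big),$$
and all other entries zero. Then $\mathbb EB=0$ and $B^\top B\preceq x^2I\preceq d\,\Sigma/4$, so (ii) holds. By (C.2), $e_k=r_kg_k(x)\ge\kappa_0xr_k/2\ge c\sqrt d\,r_k$. ∎

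### D.3 The results of Section 4

In all three structures we may take $v=K^{-1/2}(1,\dots,1)^\top$, and then $\gamma=v/\sqrt{\lambda_1}$. The pair $(\lambda_1,\lambda_2)$ has orders $(1,1)$, $(K,1)$ and $(K,K)$, respectively. Corollary 3.4 gives
$$\sup|e_k|\asymp\lambda_1^{-1/2},\qquad\sup|e|\asymp(\lambda_2/\lambda_1)^{1/2}.$$
The total error is at most $|\gamma||e|\le C\sqrt{\lambda_2}/\lambda_1$. In each case there is a second eigenvector $v_2\perp v$ with entries $\pm K^{-1/2}$. Taking $p=\sqrt{\lambda_2}\,v_2$ in (D.1) gives $\sum_k|\gamma_k(J\gamma)_k|=\sqrt{\lambda_2}/\lambda_1$. This proves the table.

Finally, drop CCA. The independent case is covered by the table. In the two block structures, use Section C.1 with $d=0$ and $B=-\frac12 1_H\Sigma$, where $H$ is an event determined by $U$. This makes $\eta'$ conditionally independent of $\eta$ on $H$ and equal to $\eta$ elsewhere. Take for $H$ one of the events $\{f(\gamma^\top U)>0\}$ and $\{f(\gamma^\top U)<0\}$ that has positive probability. By (C.1),
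$$e_k=-\tfrac12(\lambda_1-1)\gamma_k\,\mathbb E[1_Hf(\gamma^\top U)]+O(1/K),$$
uniformly in $k$. For large $K$ we have $(\lambda_1-1)\gamma_k\asymp1$ and $\sum_k\gamma_k\asymp1$, so the total error stays bounded away from zero. ∎
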